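# The Order of Integration of a Stationary/Nonstationary Autoregressive Time-Varying-Parameter Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what order of integration is measured in data from the time-varying AR(1) model of Andrews and Li (2024), whose smooth autoregressive curve may reach the unit root. We show that one quadratic contact with the unit root, at a single date, makes the local Whittle estimator converge to 3/4. For any twice continuously differentiable curve that reaches one only in the interior of the sample, the estimator has a limit common to all bandwidths $n^{1/3}\ll m\ll n$ if and only if the time spent near the unit root is regularly varying. The possible limits are exactly the points of $[3/4,1]$. Without a contact, the only possible limit is zero. The exponent $1/3$ is sharp. For a single contact, we obtain a normal limit at a rate slower than $m^{1/2}$ and a confidence interval with uniformly correct asymptotic coverage. With a suitable bandwidth, the estimator recovers the order of the contact at the optimal rate, without knowledge of its date.

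**Keywords:** Time-varying autoregression, unit root, spurious long memory, local Whittle estimator.

## 1 Introduction

Persistent economic series are often described in one of two ways. One lets an autoregressive (AR) coefficient move over time. Andrews and Li (2024) develop this approach for a time-varying-parameter (TVP) AR(1) model that can pass smoothly between stationarity and a unit root, and they apply it to inflation. The other assigns the whole series a fractional order of integration $d$. Hassler and Wolters (1995) and Baillie, Chung, and Tieslau (1996) do so for inflation. We ask what a researcher who takes the second approach finds when the first model is true.

One might expect the answer to be zero or one, since the series is locally either I(0) or I(1). One might also expect a unit root at a single date to be irrelevant. Both expectations are wrong. Let $\hat d$ be the local Whittle estimator based on $m$ frequencies and $n$ observations. If the AR curve touches one once, with nonzero curvature, then $\hat d\to_p3/4$ for $n^{1/3}\ll m\ll n$. The limit does not depend on the date, the curvature, or the rest of the curve. When $m$ is proportional to $n^{1/3}$ the limit is random, and when $1\ll m\ll n^{1/3}$ it is zero.

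Our main theorem places no restriction on the shape of the contact set. It characterizes the smooth curves for which a bandwidth-free limit exists, and it shows that this limit never lies in $(0,3/4)$. Thus, the model can imitate nonstationary long memory, but it cannot imitate stationary long memory across all these bandwidths.

For a single contact of order $k$, the limit is $1-1/(2k)$. We derive the asymptotic distribution of $\hat d$ and give a feasible standard error. The usual standard error leads to zero asymptotic coverage. We also show that no estimator improves on the rate of a suitably tuned $\hat d$, although $\hat d$ is based on the wrong model.

The closest earlier idea is aggregation. Robinson (1978) and Granger (1980) obtain long memory from mixtures of AR(1) processes. If the mixing law puts mass of order $x^\gamma$ within $x$ of one, the memory parameter is $1-\gamma/2$; see also Celov, Leipus, and Philippe (2007, Lemma 4.1). Our formula for the limit is theirs, with time in place of the cross section. Leipus and Surgailis (2003) obtain long memory in one series whose AR coefficient is redrawn at renewal times. Sornette (1994) observes that sweeping a physical system through an instability produces power laws. In our setting there is one series, one fixed curve, and possibly one contact. Hence, there is no averaging over units or episodes, and a mixture spectrum does not by itself determine what an estimator does.

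Another literature derives spurious long memory from changes in the mean, e.g., Diebold and Inoue (2001) and Perron and Qu (2010). Our effect arises with a constant mean. Casini, Deng, and Perron (2021, Theorem 3.2) relate the expected periodogram to the time average of local spectra, in an extension of the framework of Dahlhaus (1997). They assume uniformly summable autocovariances, which excludes a contact. Our main technical step shows that the locally stationary approximation survives an arbitrary smooth contact set, on average over frequency bands above $n^{-2/3}$. To our knowledge, the characterization, the gap, the bandwidth threshold, and the distribution theory are new.

Section 2 gives the model. Section 3 defines the estimator and the confidence interval (CI). Section 4 states the asymptotic results, and the Supplemental Material proves them. Unless stated otherwise, limits are taken as $n$ grows.

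## 2 Model

As in Andrews and Li (2024), the observations satisfy
$$
Y_t=\mu_t+Y_t^*,\qquad Y_t^*=\rho_tY_{t-1}^*+\sigma_tU_t,\qquad t=1,\dots,n,
$$
where $\rho_t=\rho(t/n)$, $\mu_t=\mu(t/n)$, $\sigma_t=\sigma(t/n)$, and the $U_t$ are martingale differences. Write $\delta=1-\rho\ge0$ and $\delta_t=\delta(t/n)$. A *contact* is a zero of $\delta$.

The variance-weighted time spent within $x$ of the unit root is
$$
F(x):=\int_0^1\sigma^2(s)\,1\{\delta(s)\le x\}\,ds.
$$
It is *regularly varying with index $\gamma$* if $F(ax)/F(x)\to a^\gamma$ as $x\downarrow0$ for all $a>0$. Up to a factor $2\pi$, the time average of the local spectra is
$$
f(\lambda):=\int_0^1\sigma^2(s)|B(s,\lambda)|^2ds,\qquad B(s,\lambda):=\frac1{1-\rho(s)e^{i\lambda}}.
$$

## 3 Confidence Interval for the Order of Integration

### 3.1 Local Whittle Estimator

Let $\lambda_j=2\pi j/n$, $w_j=n^{-1/2}\sum_{t=1}^nY_te^{it\lambda_j}$, and $I_j=|w_j|^2$. For a bandwidth $m$, define
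$$
\nu_j:=\log j-\frac1m\sum_{l=1}^m\log l,\qquad S_a(d):=\frac1m\sum_{j=1}^m\nu_j^a\,(j/m)^{2d}I_j\quad(a=0,1,2).
$$
The estimator $\hat d$ of Künsch (1987) and Robinson (1995) minimizes the convex function
$$
R(d):=\log S_0(d)+2d\nu_m
$$
over $[-1/4,2]$. Note that $R'=2S_1/S_0$ and $R''=4\{S_2/S_0-(S_1/S_0)^2\}$. Also, $\nu_j=\nu_m+\log(j/m)$, where $\nu_m\in[0,1]$ and $\nu_m\to1$.

### 3.2 Confidence Interval

Suppose there is one contact, of order $k$. The estimand is $d_0=1-1/(2k)$. Define
$$
\hat\sigma^2:=\frac{\sum_{t=2}^n(Y_{t-1}-\bar Y)^2(Y_t-Y_{t-1})^2}{\sum_{t=2}^n(Y_{t-1}-\bar Y)^2},\qquad V(d):=\frac{d\{1+4(1-d)^2\}}{(2d-1)^3},
$$
where $\bar Y$ is the sample mean. The weights in $\hat\sigma^2$ concentrate near the contact, so its date need not be estimated. The nominal $1-\alpha$ CI is
$$
CI_n:=[\hat d\pm z_{1-\alpha/2}\,\hat s],\qquad \hat s^2:=\frac{V(\hat d)\,\hat\sigma^2}{4m\lambda_m^2S_0(\hat d)},
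$$
where $z_{1-\alpha/2}$ is the standard normal quantile. If $\hat d\le1/2$, we set $CI_n=[-1/4,2]$. The relation $k=1/(2-2d_0)$ converts $CI_n$ into a CI for $k$.

## 4 Asymptotics

### 4.1 Parameter Space

Fix $L\ge4$. The space $\Lambda$ consists of the specifications that satisfy the following conditions for some $k\in[2,L]$.

(i) $\delta$ maps $[0,1]$ into $[0,2-1/L]$, $\min\delta=0$, $\delta(0),\delta(1)\ge1/L$, and $\delta^{1/k}$ is $L$-Lipschitz.

(ii) $\mu$ and $\sigma$ are $L$-Lipschitz, $|\mu|\le L$, and $1/L\le\sigma\le L$.

(iii) $U_t$ is adapted to a filtration $\{\mathcal G_t\}$, with $E(U_t|\mathcal G_{t-1})=0$, $E(U_t^2|\mathcal G_{t-1})=1$, and $E(U_t^4|\mathcal G_{t-1})\le L$. Also, $Y_0^*$ is $\mathcal G_0$-measurable and $EY_0^{*4}\le L$.

Every $C^2$ curve $\rho:[0,1]\to(-1,1]$ that has a contact and satisfies $\rho(0),\rho(1)<1$ meets (i) with $k=2$ and some $L$. Indeed, $\delta$ extends to a nonnegative function on $\mathbb R$ with bounded second derivative, and then $\delta'^2\le2\|\delta''\|_\infty\delta$ (Glaeser, 1963). The contact set may be any nonempty compact subset of $(0,1)$.

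The single-contact space $\Lambda^*\subset\Lambda$ adds one condition.

(iv) $\delta(s)=\kappa(s)|s-\tau|^k$, where $\kappa:[0,1]\to[1/L,L]$ is $L$-Lipschitz.

This forces $\tau\in[1/L,1-1/L]$. On $\Lambda^*$ we write $c=\kappa(\tau)$, $\gamma=1/k$, and $d_0=1-\gamma/2$. The subset with $k\in[k_1,k_2]$ is $\Lambda^*[k_1,k_2]$.

The constant $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $L$, unless the context shows otherwise. A *drifting sequence* is a sequence of members of $\Lambda^*$, one for each $n$, along which $k$ converges. In limit distributions, $k$ denotes its limit.

### 4.2 Existence and Value of the Order of Integration

Fix the functions $(\rho,\mu,\sigma)$. We say that the series has *apparent order* $d_0$ if $\hat d\to_pd_0$ for every bandwidth sequence with $m/n^{1/3}\to\infty$ and $m/n\to0$.

**Theorem 4.1 (Apparent Order of Integration).**

*(a) A member of $\Lambda$ has an apparent order if and only if $F$ is regularly varying. If the index is $\gamma$, the apparent order is $d_0=1-\gamma/2$, and $d_0\in[3/4,1]$.*

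*(b) Suppose (i)–(iii) hold, except that $\min\delta>0$. Let $m\to\infty$ and $m/n\to0$. Then $\hat d\to_p0$ if $\mu$ is constant or if $\log m/\log n\to1$.*

**Corollary 4.1 (The Possible Orders).** *Under (ii) and (iii), the set of apparent orders generated by $C^2$ curves $\rho:[0,1]\to(-1,1]$ with $\rho(0),\rho(1)<1$ is exactly $\{0\}\cup[3/4,1]$. For real analytic curves it is exactly $\{0,\frac34,\frac78,\frac{11}{12},\dots\}$.*

The corollary follows by computing $F$. Finitely many contacts with $\delta(s)\sim c_i|s-\tau_i|^{k_i}$ give $\gamma=1/\max_ik_i$. Every real $k_i\ge2$ is possible for a $C^2$ curve, whereas an analytic curve has finitely many contacts, all of even order. A contact set of positive measure gives $\gamma=0$.

**Remark 4.1.** The simulation design "sin 0.90-1.00-0.90" of Andrews and Li, with constant $\mu$ and $\sigma$, has apparent order $3/4$. In contrast, the $C^2$ curve $\delta=x^3(3+\sin\log x)$, where $x=|s-1/2|$, has no apparent order, because its $F$ is not regularly varying.

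### 4.3 Correct Asymptotic Size of the Confidence Interval

**Theorem 4.2 (Uniform Coverage).** *Let $2\le k_1\le k_2\le L$. If $m^{k_1+1}/n\to\infty$ and $m^{k_2+3}/n^3\to0$, then*
$$
\sup_{P\in\Lambda^*[k_1,k_2]}\big|P(d_0\in CI_n)-(1-\alpha)\big|\to0.
$$
*The coverage of the conventional interval $[\hat d\pm z_{1-\alpha/2}/(2m^{1/2})]$ tends to zero, uniformly over the same set.*

For example, $m=\lceil n^{2/5}\rceil$ covers all $k\in[2,4]$. The proofs of Theorems 4.1 and 4.2 use the results of the next three subsections.

### 4.4 Preliminaries

Define
$$
\epsilon:=n^{-k/(k+1)},\qquad M(\lambda):=n\lambda^{1+1/k}=(\lambda/\epsilon)^{1+1/k}.
$$
The locally stationary approximation to $w_j$ is
$$
\tilde w_j:=n^{-1/2}\sum_{t=1}^n\sigma_tB(t/n,\lambda_j)e^{it\lambda_j}U_t,\qquad\tilde I_j:=|\tilde w_j|^2.
$$
Let $U=(U_1,\dots,U_n)'$. The next three lemmas hold uniformly over $\Lambda$.

**Lemma 4.1 (Single Ordinates).** *If $\epsilon\le\lambda\le1$ and $0<\lambda_j\le\lambda$, then $EI_j\lesssim(\lambda/\lambda_j)^2f(\lambda)$.*

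**Lemma 4.2 (Frequency Bands).** *There is a constant $K=K(L)\ge1$ such that the following holds. Let $K\epsilon\le\lambda\le1/2$, let $J\subset\{j:\lambda\le\lambda_j\le2\lambda\}$, and let $\omega_j\in[-1,1]$. Then*

*(a) $E\sum_{j\in J}|I_j-\tilde I_j|\lesssim n\lambda f(\lambda)\{M(\lambda)^{-1}+\lambda^{1/2}M(\lambda)^{-1/2}\}$, and*

*(b) $\sum_{j\in J}\omega_j\tilde I_j=U'qU$ for a real symmetric matrix $q$ with $\|q\|_{op}\lesssim\lambda^{-2}$ and $\|q\|_F\lesssim n\lambda f(\lambda)M(\lambda)^{-1/2}$.*

**Lemma 4.3 (Law of Large Numbers).** *Suppose $m/n\to0$ and $M(\lambda_m)\to\infty$. For $a=0,1,2$, uniformly over $d$ in compact subsets of $(1/2,2]$,*
$$
S_a(d)=\int_0^1(1+\log x)^ax^{2d}f(\lambda_mx)\,dx+o_p(f(\lambda_m)).
$$

### 4.5 Asymptotics in the Small-Bandwidth Case

On $\Lambda^*$, let $\ell:=(n^k/c)^{1/(k+1)}\asymp1/\epsilon$ and $u_t:=(t-n\tau)/\ell$. A shock that occurs at the contact survives for about $\ell$ periods. Let $W$ be a two-sided Brownian motion, and define
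$$
Z(\omega):=\int_{\mathbb R}g(v,\omega)\,dW(v),\qquad g(v,\omega):=\int_v^\infty\exp\Big(i\omega u-\int_v^u|r|^kdr\Big)du.
$$
This is the Fourier transform of the diffusion $dX=-|u|^kX\,du+dW$ started at $-\infty$. Related diffusions appear in Bykhovskaya and Phillips (2018).

**Lemma 4.4 (Convergence of Components).** *Along a drifting sequence,*

*(a) $Z_n(\omega):=\sigma(\tau)^{-1}\ell^{-3/2}\sum_tY_t^*e^{i\omega u_t}\Rightarrow Z(\omega)$ in the uniform metric on compact intervals,*

*(b) if $m\to\infty$ and $\ell\lambda_m\to\theta\in[0,\infty)$, then, as processes in $d\in[-1/4,2]$,*
$$
\frac{nS_0(d)}{\sigma^2(\tau)\ell^3}\Rightarrow\int_0^1x^{2d}|Z(\theta x)|^2dx,
$$

*(c) $\hat\sigma^2/\sigma^2(\tau)\to_p1$.*

**Theorem 4.3 (Limit of $\hat d$ in the Small-Bandwidth Case).** *Along a drifting sequence, suppose $m\to\infty$ and $\ell\lambda_m\to\theta\in[0,\infty)$. Then*
$$
\hat d\to_dD_\theta:=\operatorname*{arg\,min}_{d\in[-1/4,2]}\Big\{\log\int_0^1x^{2d}|Z(\theta x)|^2dx+2d\Big\}.
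$$
*We have $D_0=0$. For $\theta>0$, the support of $D_\theta$ is all of $[-1/4,2]$.*

**Remark 4.2.** For $k=2$, we have $\ell\lambda_m\asymp m/n^{1/3}$. Hence, the lower bound on $m$ in Theorem 4.1(a) cannot be weakened. For a fixed curve with $k=2$, Lemma 4.4(a) also gives $\bar Y-\int_0^1\mu\to_d\sigma(\tau)c^{-1/2}Z(0)$. Thus, one quadratic contact makes the sample mean inconsistent.

### 4.6 Asymptotics in the Large-Bandwidth Case

Let $h:=(\lambda_m/c)^{1/k}$. This is the order of the fraction of the sample on which $\delta\le\lambda_m$. Note that $mh\asymp M(\lambda_m)$. Define $\beta_a:=\int_{\mathbb R}(1+|u|^{2k})^{-a}du$. Then $\beta_1=\pi\gamma/\sin(\pi\gamma/2)$, and integration by parts gives $\beta_2=d_0\beta_1$.

**Theorem 4.4 (Limit of $\hat d$ in the Large-Bandwidth Case).** *Along a drifting sequence, suppose $m/n\to0$ and $mh\to\infty$. Then*
$$
\hat d-d_0=O_p\big((mh)^{-1/2}+h\big),\qquad\frac{\lambda_m^2S_0(\hat d)}{\sigma^2(\tau)\beta_1h}\to_p1.
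$$
*If also $mh^3\to0$, then*
$$
2\{\beta_1mh/V(d_0)\}^{1/2}(\hat d-d_0)\to_dN(0,1).
$$

**Remark 4.3.** For a fixed curve with $k=2$ and $n^{1/3}\ll m\ll n^{3/5}$, this reads
$$
(m^3/n)^{1/4}\big(\hat d-\tfrac34\big)\to_dN\Big(0,\frac{15c^{1/2}}{8\pi^{3/2}}\Big).
$$
For a true I(3/4) process, the rate is $m^{1/2}$ and the limit is not normal (Phillips and Shimotsu, 2004). The rate here is only $n^{1/8}$ when $m=n^{1/2}$. We make no claim about accuracy in small samples.

### 4.7 Optimality of the Rate

**Theorem 4.5 (Optimal Rate).** *Fix $k_0\ge2$ and $L\ge2^{k_0+1}$. Let $r_n=n^{-1/(k_0+3)}$ and $\Lambda_n^*=\Lambda^*[k_0,k_0+1/\log n]$.*

*(a) With $m=\lceil n^{3/(k_0+3)}\rceil$, we have $\hat d-d_0=O_p(r_n)$ uniformly over $\Lambda_n^*$.*

*(b) For some $a_0>0$, every sequence of estimators $\tilde d$ satisfies*
$$
\liminf_n\sup_{P\in\Lambda_n^*}P(|\tilde d-d_0|\ge a_0r_n)\ge1/4.
$$

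# Supplemental Material

## A Theory

### A.1 Elementary Bounds

Let $0<\lambda\le1$. Write $B_t(\lambda)=B(t/n,\lambda)$, $v_t=EY_t^{*2}$, and $p_{t,s}=\rho_{s+1}\cdots\rho_t$, with $p_{s,s}=1$. Condition (i) implies $1-|\rho|\ge\delta/(2L)$. Since $|B|^{-2}=\delta^2+4\rho\sin^2(\lambda/2)$,
$$
|B|\asymp\frac1{\delta+\lambda},\qquad|B|^2=\frac{1+O(\lambda)}{\delta^2+\lambda^2},\qquad|\partial_\lambda B|\le|B|^2.\tag{A.1}
$$
Moreover, $\delta\le\lambda$ on an interval of length $\lambda^{1/k}/L$. Hence, for $0<x\le1$,
$$
\lambda^{1/k-2}\lesssim f(\lambda)\lesssim\lambda^{-2},\qquad|f'(\lambda)|\lesssim\frac{f(\lambda)}\lambda,\qquad f(\lambda)\lesssim f(x\lambda)\lesssim\frac{f(\lambda)}{x^2}.\tag{A.2}
$$

We have $|\delta'|\lesssim\delta^{1-1/k}$ almost everywhere. Therefore $\log(\delta+\lambda)$, $\log(\delta\vee\lambda)$, and $\log(\sigma|B|)$ are Lipschitz in $s$ with constant $C\lambda^{-1/k}$. For $\lambda\ge\epsilon$, we have $1/(n\lambda^{1/k})=\lambda/M(\lambda)\le\epsilon$, and so
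$$
\frac1n\sum_t\sigma_t^2|B_t(\lambda)|^2=f(\lambda)(1+O(\epsilon)),\qquad\delta_t+\lambda\asymp\delta_{t-1}+\lambda.\tag{A.3}
$$

For any sequence $a_t$, summation by parts gives
$$
\Big|\sum_ta_te^{it\lambda}\Big|\lesssim\lambda^{-1}\Big(\max_t|a_t|+\sum_t|a_t-a_{t-1}|\Big).\tag{A.4}
$$
In particular, $\mu$ contributes $O(n^{-1/2}\lambda_j^{-1})$ to $w_j$. It contributes nothing if it is constant.

Let $q$ be real and symmetric, with strictly lower triangular part $T$. Then
$$
U'qU-\operatorname{tr}q=\sum_tq_{tt}(U_t^2-1)+2\sum_tU_t(TU)_t.\tag{A.5}
$$
Both sums are martingales. This gives the first bound below, and the Burkholder and Minkowski inequalities give the second:
$$
\operatorname{Var}(U'qU)\lesssim\|q\|_F^2,\qquad E\Big(\sum_ta_tU_t\Big)^4\lesssim\Big(\sum_ta_t^2\Big)^2\quad\text{for real }a_t.\tag{A.6}
$$

### A.2 Proof of Theorem 4.1

By convexity of $R$, for $d\in(-1/4,2)$,
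$$
S_1(d)>0\ \text{ implies }\ \hat d<d,\qquad S_1(d)<0\ \text{ implies }\ \hat d>d.\tag{A.7}
$$
We also use $\int_0^1(1+\log x)x^bdx=b/(1+b)^2$ for $b>-1$.

**Part (a).** Karamata's Tauberian theorem has the following form for Stieltjes transforms. For $0\le\gamma<2$, the function $F$ is regularly varying at zero with index $\gamma$ if and only if $\int(x^2+\lambda^2)^{-1}dF(x)$ is regularly varying at zero with index $\gamma-2$. This follows from Feller (1971, Section XIII.5, Theorems 3 and 4), applied to the iterated Laplace transform $\int_0^\infty e^{-y\lambda^2}\int e^{-yx^2}dF(x)\,dy$.

By (A.1), that transform is asymptotic to $f(\lambda)$. Also, $x^{1/2}\lesssim F(x)\lesssim1$ for $x\le 1$, so any index of $F$ lies in $[0,1/2]$. Define
$$
\Psi_d(\lambda):=\int_0^1(1+\log x)x^{2d}\frac{f(\lambda x)}{f(\lambda)}dx\qquad\text{for }d\in(1/2,2).
$$
For the bandwidths in the definition of apparent order, Lemma 4.3 gives
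$$
S_1(d)/f(\lambda_m)=\Psi_d(\lambda_m)+o_p(1).\tag{A.8}
$$

*Sufficiency.* Let $F$ have index $\gamma$, so that $f$ has index $-2d_0$. By (A.2) and dominated convergence, $\Psi_d(\lambda)\to b/(1+b)^2$ as $\lambda\downarrow0$, where $b=2(d-d_0)$. Now (A.7) and (A.8) give $\hat d\to_pd_0$.

*Necessity.* Suppose the apparent order is $d_0$. We claim that
$$
\liminf_{\lambda\downarrow0}\Psi_d(\lambda)\ge0\ \text{ if }d>d_0,\qquad\limsup_{\lambda\downarrow0}\Psi_d(\lambda)\le0\ \text{ if }d<d_0.\tag{A.9}
$$
Suppose the first statement fails. Then $\Psi_d<-\eta$ along a sequence of frequencies tending to zero, for some $\eta>0$. By continuity of $\Psi_d$, there are $n_1<n_2<\cdots$ and integers $m_{n_i}\ge n_i^{1/2}$ with $m_{n_i}/n_i\to0$ and $\Psi_d(2\pi m_{n_i}/n_i)<-\eta$. Set $m_n=\lceil n^{1/2}\rceil$ for all other $n$. By (A.7) and (A.8), $P(\hat d>d)\to1$ along $\{n_i\}$, a contradiction. The second statement is proved in the same way.

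Define
$$
H_d(\lambda):=\int_0^\lambda\log(\lambda/u)\,u^{2d}f(u)\,du.
$$
By (A.2) and direct differentiation,
$$
H_d(\lambda)\asymp\lambda^{2d+1}f(\lambda),\qquad\frac{\lambda H_d'(\lambda)}{H_d(\lambda)}-1=\frac{\lambda^{2d+1}f(\lambda)}{H_d(\lambda)}\Psi_d(\lambda),\tag{A.10}
$$
with constants that depend on $d$.

If $d>d_0$, then (A.9) and integration of (A.10) give $H_d(\lambda)\le\lambda^{1-o(1)}$. Hence $f(\lambda)\le\lambda^{-2d-o(1)}$. Since $f(\lambda)\gtrsim\lambda^{-3/2}$, it follows that $d\ge3/4$. If $d<d_0$, we obtain $f(\lambda)\ge\lambda^{-2d+o(1)}$, and so $d\le1$. These statements hold for all such $d\in(1/2,2)$. Therefore $d_0\in[3/4,1]$.

By (A.2), $\Psi_d(\lambda)$ is Lipschitz in $d$ near $d_0$, uniformly in $\lambda$. Thus (A.9) implies $\Psi_{d_0}(\lambda)\to0$. By (A.10), $H_{d_0}$ is regularly varying with index one. So is
$$
G(\lambda):=\lambda H_{d_0}'(\lambda)=\int_0^\lambda u^{2d_0}f(u)\,du,
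$$
because $G\sim H_{d_0}$.

For fixed small $\eta>0$, the increment $G((1+\eta)\lambda)-G(\lambda)$ is therefore asymptotic to $\eta G(\lambda)$. By the bound on $f'$, it also equals $(\eta+O(\eta^2))\lambda^{2d_0+1}f(\lambda)$. Letting $\eta\downarrow0$ gives $\lambda^{2d_0+1}f(\lambda)\sim G(\lambda)$. Hence $f$ has index $-2d_0$, and $F$ has index $2-2d_0$.

**Part (b).** Constants may now depend on $\min\delta$. We have $v_t=O(1)$, $B_t-B_{t-1}=O(1/n)$, and $B_t(\lambda)=1/\delta_t+O(\lambda)$. Let $w_j^\circ=n^{-1/2}\sum_t\sigma_t\delta_t^{-1}U_te^{it\lambda_j}$. The algebraic identity (A.12) below and (A.4) give
$$
E|w_j-w_j^\circ|^2\lesssim\lambda_m^2+1/n+n/j^2\qquad(j\le m).
$$
The last term is absent if $\mu$ is constant.

We have $E|w_j^\circ|^2\to f_0:=\int_0^1\sigma^2/\delta^2$. The Fourier vectors are orthonormal. Hence, for bounded weights $\omega_j$, the variance of $m^{-1}\sum_j\omega_j|w_j^\circ|^2$ is $O(1/m)$ by (A.6).

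Fix $d\in(0,1/4)$. If $\log m/\log n\to1$, then
$$
m^{-1}\sum_j|\nu_j|(j/m)^{2d}n/j^2\lesssim nm^{-1-2d}\log m\to0.
$$
In both cases, therefore, $S_1(d)\to_p2df_0/(1+2d)^2>0$.

For small $\eta>0$, the terms with $j\le\eta m$ have $\nu_j<0$. Dropping them gives
$$
S_1(-d)\le f_0\int_\eta^1(1+\log x)x^{-2d}dx+o_p(1).
$$
The integral is negative for small $\eta$. By (A.7), $P(|\hat d|<d)\to1$. ∎

### A.3 Proof of Theorem 4.2

Every sequence in $\Lambda^*[k_1,k_2]$ has a drifting subsequence, and the results of Sections 4.4–4.6 apply equally to subsequences. It therefore suffices to consider drifting sequences. The bandwidth conditions give
$$
mh\asymp(m^{k+1}/n)^{1/k}\to\infty,\qquad mh^3\asymp(m^{k+3}/n^3)^{1/k}\to0.
$$
By Theorem 4.4 and Lemma 4.4(c), $4\beta_1mh\hat s^2/V(d_0)\to_p1$ and $(\hat d-d_0)/\hat s\to_dN(0,1)$. Since $h\to0$, we also have $m^{1/2}|\hat d-d_0|\to_p\infty$. ∎

### A.4 Proof of Lemma 4.1

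Let $z=e^{i\lambda_j}$ and $A_s=\sum_{t=s}^np_{t,s}z^{t-s}$. Then
$$
\sum_tY_t^*z^t=\sum_s\sigma_sz^sA_sU_s+\rho_1zA_1Y_0^*.
$$
We have
$$
|p_{t,s}-p_{t-1,s}|=\delta_t|p_{t-1,s}|\le2L(|p_{t-1,s}|-|p_{t,s}|).
$$
The right side telescopes, so (A.4) gives $|A_s|\lesssim1/\lambda_j$ for all $s$.

Suppose $\delta_s\ge\lambda$, and let $b=\lfloor n\delta_s^{1/k}/(2L)\rfloor$. Then $\delta_t\ge2^{-k}\delta_s$ for $s\le t\le s+b$. Split the sum $A_s$ at $s+b$. The second part, if nonempty, equals $p_{s+b,s}z^bA_{s+b}$. Hence
$$
|A_s|\lesssim\frac1{\delta_s}+\frac{e^{-M(\delta_s)/C}}{\lambda_j}\lesssim\frac1{\delta_s}+\frac{\epsilon}{\delta_s\lambda_j}\lesssim\frac{\lambda}{\lambda_j\delta_s}.
$$
Thus $|A_s|\lesssim(\lambda/\lambda_j)(\delta_s+\lambda)^{-1}$ for all $s$. By (A.3) and (A.4),
$$
EI_j\lesssim(\lambda/\lambda_j)^2f(\lambda)+1/(n\lambda_j^2).
$$
The first term dominates, because $1/n\le\lambda^{1/k}\lesssim\lambda^2f(\lambda)$. ∎

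### A.5 Proof of Lemma 4.2

Write $M=M(\lambda)$ and $f=f(\lambda)$. Note that $K\le M\le n\lambda$ and $|J|\lesssim n\lambda$.

*Step 1: a Parseval inequality.* Suppose $|a_t(u)|+\lambda|a_t'(u)|\le\alpha_t$ for $u\in[\lambda,2\lambda]$. Then, for any numbers $x_t$,
$$
\sum_{j\in J}\Big|n^{-1/2}\sum_ta_t(\lambda_j)x_te^{it\lambda_j}\Big|^2\le4\sum_t\alpha_t^2|x_t|^2.\tag{A.11}
$$
To see this, write $a_t(\lambda_j)=a_t(\lambda)+\int_\lambda^{2\lambda}1\{u\le\lambda_j\}a_t'(u)\,du$. Apply Minkowski's inequality, and then Parseval's identity for each $u$.

*Step 2: part (b).* Taking $a_t=\sigma_tB_t$ in (A.11) gives $\|q\|_{op}\lesssim\lambda^{-2}$. The trace norm of $q$ is at most $\sum_JE\tilde I_j$, which is $O(n\lambda f)$ by (A.3). Hence $\|q\|_F^2\lesssim nf/\lambda$. This is $O((n\lambda f)^2/M)$, because $n\lambda^3f\gtrsim M$ by (A.2).

*Step 3: a weighted bound on the variances.* Let $\phi_t=(\delta_t\vee\lambda)^{-2}$ and $\Sigma=\sum_t\phi_t\delta_tv_{t-1}$. We show that $\Sigma\lesssim nf$.

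By Section A.1, $|\phi_t-\phi_{t-1}|\lesssim\phi_t\lambda/M$. The difference is zero unless $\delta_t\vee\delta_{t-1}>\lambda$. In that case $\delta_t\ge2^{-k}\lambda$, provided $K\ge2L$. Thus
$$
|\phi_t-\phi_{t-1}|\lesssim\phi_t\delta_t/K.
$$
The recursion $v_t=\rho_t^2v_{t-1}+\sigma_t^2$ and summation by parts now give
$$
\frac{\Sigma}{2L}\le\sum_t\phi_t(1-\rho_t^2)v_{t-1}=\sum_t\phi_t(\sigma_t^2+v_{t-1}-v_t)\le Cnf+\frac{C\Sigma}K.
$$
For large $K$, the last term can be absorbed into the left side.

*Step 4: part (a).* Let $z=e^{i\lambda_j}$ and $B_t=B_t(\lambda_j)$. Multiply $Y_t^*-\rho_tY_{t-1}^*=\sigma_tU_t$ by $B_tz^t$, sum over $t$, and use $\rho_tzB_t=B_t-1$. This yields
$$
\sum_{t=1}^nY_t^*z^t=n^{1/2}\tilde w_j+\sum_{t=2}^n(B_t-B_{t-1})z^{t-1}Y_{t-1}^*+(B_1-1)Y_0^*-(B_n-1)z^nY_n^*.\tag{A.12}
$$

We have $v_t\lesssim n$ for all $t$. Since $\delta$ is bounded away from zero near both endpoints, $B_1$, $B_n$, and $v_n$ are bounded. Hence the last two terms and $\mu$ contribute $O(1/(n\lambda^2))=O(f\lambda/M)$ to $E|w_j-\tilde w_j|^2$.

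For the middle term, apply (A.11) with
$$
a_t(u)=B_t(u)-B_{t-1}(u)=e^{iu}(\rho_t-\rho_{t-1})B_t(u)B_{t-1}(u).
$$
We may take $\alpha_t=C|\delta_t-\delta_{t-1}|\phi_t$. Condition (i) gives $|\delta_t-\delta_{t-1}|\lesssim n^{-1}\delta_t^{1-1/k}+n^{-2}$. Because $k\ge2$,
$$
\alpha_t^2\lesssim n^{-2}\lambda^{-1-2/k}\delta_t\phi_t+n^{-4}\lambda^{-2}\phi_t.
$$
By Step 3 and $v_t\lesssim n$,
$$
\sum_t\alpha_t^2v_{t-1}\lesssim n\lambda f\{M^{-2}+(n\lambda)^{-3}\}\lesssim n\lambda fM^{-2}.
$$
Therefore $E\sum_J|w_j-\tilde w_j|^2\lesssim n\lambda f(M^{-2}+\lambda/M)$. Part (a) follows from $\sum_JE\tilde I_j\lesssim n\lambda f$ and the Cauchy–Schwarz inequality. ∎

### A.6 Proof of Lemma 4.3

Fix $d>1/2$ and an integer $b_0$, and let $\eta=2^{-b_0}$. By Lemma 4.1 with $\lambda=\lambda_m$, the terms with $j\le\eta m$ contribute at most
$$
Cf(\lambda_m)\int_0^\eta(1+|\log x|)^2x^{2d-2}dx
$$
in mean absolute value. By (A.2), the same bound holds for the part of the limiting integral over $(0,\eta)$. The bound is an arbitrarily small multiple of $f(\lambda_m)$ when $b_0$ is large.

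The remaining indices form the bands $J_b=\{j:2^{-b}m<j\le2^{1-b}m\}$, for $1\le b\le b_0$. On each band, Lemma 4.2, (A.3), and (A.6) allow us to replace $I_j$ by $f(\lambda_j)$, with error $o_p(f(\lambda_m))$. By the bound on $f'$ in (A.2), the resulting Riemann sum differs from the integral by $o(f(\lambda_m))$.

This proves the result for fixed $d$. By Lemma 4.1 and (A.2), the derivatives in $d$ of $S_a(d)$ and of the integral are $O_p(f(\lambda_m))$, uniformly on compact subsets of $(1/2,2]$. Uniformity in $d$ follows. ∎

### A.7 Proof of Lemma 4.4

We first show that, on $\Lambda^*$,
$$
|p_{t,s}|\le C\exp\{-(t-s)(\epsilon+\delta_s+\delta_t)/C\}\qquad(0\le s\le t\le n).\tag{A.13}
$$
Let $x=|s/n-\tau|\vee|t/n-\tau|$, so that $x\ge(t-s)/(2n)$. At least $(t-s)/4-1$ indices $r\in(s,t]$ satisfy $|r/n-\tau|\ge x/2$. Hence $\sum_{s<r\le t}\delta_r\ge(t-s)x^k/C-C$. Also,
$$
x^k\gtrsim\delta_s+\delta_t+\{(t-s)/n\}^k,\qquad(t-s)^{k+1}/n^k=\{(t-s)\epsilon\}^{k+1}\ge(t-s)\epsilon-1.
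$$
Since $|\rho_r|\le e^{-\delta_r/(2L)}$, (A.13) follows.

We have $\ell\delta_t=\{\kappa(t/n)/c\}|u_t|^k$. Thus (A.13) and (A.6) give
$$
v_t\le(EY_t^{*4})^{1/2}\lesssim(\epsilon+\delta_t)^{-1}\asymp\ell(1+|u_t|)^{-k}.\tag{A.14}
$$

**Part (a).** By (A.13), $Y_0^*$ contributes $O_p(\ell^{-3/2})$ to $Z_n$, uniformly in $\omega$. The rest is $\ell^{-1/2}\sum_sg_n(u_s,\omega)U_s$, where
$$
g_n(u_s,\omega):=\frac{\sigma_s}{\sigma(\tau)\ell}\sum_{t\ge s}p_{t,s}e^{i\omega u_t}.
$$
By (A.13), $|g_n(u_s,\omega)|\lesssim(1+|u_s|)^{-k}$ and $|\partial_\omega g_n(u_s,\omega)|\lesssim(1+|u_s|)^{1-k}$.

If $u_s\to v$ and $u_t\to u\ge v$, then $p_{t,s}\to\exp(-\int_v^u|r|^kdr)$. Dominated convergence gives $g_n(u_s,\omega)\to g(v,\omega)$, and then convergence of the conditional covariances, which are nonrandom. The fourth moments of the summands add up to $O(1/\ell)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives convergence of the finite-dimensional distributions.

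Since $k\ge2$, the bound on $\partial_\omega g_n$ is square integrable. The mean squared increment between $\omega$ and $\omega'$ is therefore $O(|\omega-\omega'|^2)$. Kolmogorov's criterion gives tightness.

**Part (b).** We have $n\ell^{-3/2}\lesssim1$. By (A.4),
$$
\frac{n^{1/2}|w_j|}{\sigma(\tau)\ell^{3/2}}=|Z_n(\ell\lambda_j)|+O(1/j).
$$
The last term is negligible, because $m^{-1}\sum_j(j/m)^{-1/2}j^{-1}\to0$. The result follows from part (a), convergence of Riemann sums, and the extended continuous mapping theorem.

**Part (c).** By part (a), $\max_t|\mu_t-\bar Y|=O_p(\ell^{3/2}/n)$. Also,
$$
Y_t-Y_{t-1}=\sigma_tU_t-\delta_tY_{t-1}^*+O(1/n).
$$
By (A.14) and (A.3), $\sum_tY_{t-1}^{*2}=O_p(\ell^2)$, while $\sum_t(Y_t-Y_{t-1})^2$ and $\sum_t\delta_t^2Y_{t-1}^{*4}$ are $O_p(n)$. Both $n$ and $\ell^3/n$ are $o(\ell^2)$.

By the triangle inequality for the Euclidean norm, the numerator and denominator of $\hat\sigma^2$ equal, respectively,
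$$
\sum_t\sigma_t^2Y_{t-1}^{*2}U_t^2+o_p(\ell^2)\qquad\text{and}\qquad\sum_tY_{t-1}^{*2}+o_p(\ell^2).
$$
Replacing $U_t^2$ by one produces a martingale error with variance $O(\ell^3)$. Replacing $\sigma_t^2$ by $\sigma^2(\tau)$ produces an error with mean absolute value $O(\eta\ell^2+n\eta^{-k})$ for every $\eta>0$. This is seen by splitting the sum at $|t/n-\tau|=\eta$. Both errors are $o_p(\ell^2)$.

Finally, Parseval's identity gives $\sum_{t=1}^n(Y_t-\bar Y)^2\ge\sum_{1\le j\le n/(2\pi\ell)}I_j$, and $(Y_n-\bar Y)^2=o_p(\ell^2)$. Apply part (b) with $\theta=1$ and $d=0$. Since $Z$ is continuous and $Z(0)\ne0$ almost surely, the denominator divided by $\ell^2$ is bounded away from zero in probability. ∎

### A.8 Proof of Theorem 4.3

By Lemma 4.4(b), $R$ converges weakly, up to an additive constant, to the criterion that defines $D_\theta$. That criterion is almost surely strictly convex, because $Z$ is continuous and $Z(0)\neq0$. Hence the minimizers converge in distribution. When $\theta=0$, the criterion is $2d-\log(1+2d)$ plus a constant, so $D_0=0$.

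Let $\theta>0$. The support of the Gaussian process $Z$ contains its Cameron–Martin space, which consists of the functions $\int g(v,\cdot)\phi(v)\,dv$ for real $\phi\in L^2$. Take $\phi=\psi'+|v|^k\psi$ with real $\psi\in C_c^\infty$. The resulting function is $\int\psi(u)e^{i\omega u}du$.

Even-order derivatives of an even approximate identity show that the support contains all real polynomials in $\omega^2$. It therefore contains every real continuous function on $[0,\theta]$.

Thus, for any $d\in[-1/4,2]$ and $\eta>0$, the function $|Z(\theta x)|^2$ is arbitrarily close to $(x+\eta)^{-2d}$ with positive probability. By strict convexity, the minimizer is continuous at this function. As $\eta\downarrow0$, the derivative of the criterion at any nearby $d'\neq d$ eventually has the sign of $d'-d$, so the minimizer tends to $d$. Hence $d$ is in the support of $D_\theta$. ∎

### A.9 Proof of Theorem 4.4

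*Step 1: linearization.* Use (A.1) in the definition of $f$, and replace $\sigma(s)$ and $\kappa(s)$ by their values at $\tau$. The relative error of this replacement in the integrand is $O(|s-\tau|)$, so the error in the integral is $O(\lambda^{2\gamma-2})$. Extending the integral to $\mathbb R$ adds $O(1)$. Therefore
$$
f(\lambda)=\sigma^2(\tau)\beta_1c^{-\gamma}\lambda^{-2d_0}(1+O(\lambda^\gamma)).\tag{A.15}
$$
By Lemma 4.3, uniformly over $d\in[0.6,2]$,
$$
S_a(d)/f(\lambda_m)=\int_0^1(1+\log x)^ax^{2(d-d_0)}dx+o_p(1).
$$
By (A.7), $\hat d-d_0\to_p0$. The claim about $S_0(\hat d)$ follows, and $R''\to_p4$ between $d_0$ and $\hat d$. Let $\bar f_j=f(\lambda_m)(m/j)^{2d_0}$. A mean value expansion of $R'$ and the identity $\sum_j\nu_j=0$ give
$$
\hat d-d_0=-\tfrac12\xi\,(1+o_p(1)),\qquad\xi:=\frac1m\sum_{j=1}^m\nu_j\Big(\frac{I_j}{\bar f_j}-1\Big).\tag{A.16}
$$

*Step 2: reduction to quadratic forms.* Let $r=\epsilon/\lambda_m\to0$. Then $(mh)^{-1/2}\asymp r^{(1+\gamma)/2}\ge r^{3/4}$. Let $b_*$ be the largest $b$ with $2^{-b}\lambda_m\ge K\epsilon$, and use the bands $J_b$ of Section A.6.

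For $j\le2^{-b_*}m$, Lemma 4.1 with $\lambda=2K\epsilon$ and (A.15) give $EI_j/\bar f_j\lesssim(\epsilon/\lambda_j)^\gamma$. These indices contribute $O_p(r\log(1/r))$ to $\xi$.

On $J_b$, we have $|\nu_j|\lesssim b$, and $M(2^{-b}\lambda_m)=(2^br)^{-1-\gamma}$. By Lemma 4.2(a), replacing $I_j$ by $\tilde I_j$ on all the bands changes $\xi$, in mean absolute value, by at most
$$
C\sum_{b\le b_*}b\,2^{-b}\big\{(2^br)^{1+\gamma}+\lambda_m^{1/2}(2^br)^{(1+\gamma)/2}\big\}\lesssim r\log(1/r)+\lambda_m^{1/2}(mh)^{-1/2}.
$$
On these bands, $E\tilde I_j/\bar f_j=1+O(h)$ by (A.3) and (A.15). Hence
$$
\xi=\sum_{b\le b_*}\xi_b+O(h)+o_p((mh)^{-1/2}),\qquad\xi_b:=\sum_{j\in J_b}\frac{\nu_j(\tilde I_j-E\tilde I_j)}{m\bar f_j}.
$$
By Lemma 4.2(b) and (A.6),
$$
(E\xi_b^2)^{1/2}\lesssim b\,2^{-b(1-\gamma)/2}(mh)^{-1/2}.\tag{A.17}
$$
The right side is summable in $b$. This proves the stated rate of convergence.

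*Step 3: the variance.* Fix $b_0$ and let $\eta=2^{-b_0}$. Constants may now depend on $\eta$. Let $\zeta_j$ be the vector with entries $n^{-1/2}\sigma_tB_t(\lambda_j)e^{it\lambda_j}$. Then $(mh)^{1/2}\sum_{b\le b_0}\xi_b=U'qU-\operatorname{tr}q$, where
$$
q:=(mh)^{1/2}\operatorname{Re}\sum_{\eta m<j\le m}\frac{\nu_j}{m\bar f_j}\zeta_j\zeta_j^*,\qquad2\|q\|_F^2=\frac hm\sum_{j,l}\frac{\nu_j\nu_l}{\bar f_j\bar f_l}\big(|\zeta_l^*\zeta_j|^2+|\zeta_l'\zeta_j|^2\big).
$$

By Section A.1, the functions $s\mapsto\sigma^2(s)B(s,\lambda_j)B(s,\pm\lambda_l)$ have total variation $O(\lambda_m^{-\gamma}f(\lambda_m))=O(\lambda_m^{-2})$. Their suprema are also $O(\lambda_m^{-2})$. Since $f(\lambda_m)\asymp h\lambda_m^{-2}$, (A.3) and (A.4) give
$$
\frac{|\zeta_l^*\zeta_j|}{f(\lambda_m)}\lesssim1\wedge\frac1{h|j-l|},\qquad\frac{|\zeta_l'\zeta_j|}{f(\lambda_m)}\lesssim\frac1{mh}.
$$
The terms $|\zeta_l'\zeta_j|^2$ therefore contribute $O(1/(mh))$.

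Suppose $j/m\to x$ and $(j-l)h\to y$. Then $l/m\to x$. With $t/n=\tau+hu$, we have $\lambda_mB_t(\lambda_j)\to(|u|^k-ix)^{-1}$, with domination by $C(1+|u|)^{-k}$. Hence
$$
\frac{|\zeta_l^*\zeta_j|}{f(\lambda_m)}\to\frac1{\beta_1}\bigg|\int_{\mathbb R}\frac{e^{2\pi iyu}}{|u|^{2k}+x^2}du\bigg|.
$$
By Plancherel's theorem, the square of this limit has integral $\beta_2\beta_1^{-2}x^{\gamma-4}$ over $y$. The double sum is a Riemann sum in $(x,y)$ with cells of area $h/m$, and it is dominated by $C(1\wedge y^{-2})$. Since $4d_0+\gamma-4=-\gamma$,
$$
2\|q\|_F^2\to\Omega_\eta:=\frac{\beta_2}{\beta_1^2}\int_\eta^1(1+\log x)^2x^{-\gamma}dx.
$$

*Step 4: asymptotic normality.* Lemma 4.2(b) gives $\|q\|_{op}\lesssim(mh)^{-1/2}\to0$. Also,
$$
|q_{tt}|\lesssim\frac{(mh)^{1/2}}{nf(\lambda_m)(\delta_t+\lambda_m)^2},
$$
so $\sum_tq_{tt}^2\lesssim m/n\to0$. The first sum in (A.5) is therefore negligible.

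The second sum has total conditional variance $4U'T'TU$, whose mean is $4\|T\|_F^2\to\Omega_\eta$. By (A.6), its variance is $O(\|T\|_4^4)$, where $\|\cdot\|_4$ is the Schatten norm. We bound this by a special case of Matsaev's theorem on triangular truncation, whose classical proof is short.

Write $T=A_1+iA_2$ with Hermitian $A_1=(T+T')/2$ and $A_2$. Since $\operatorname{tr}T^4=0$, taking real parts gives
$$
\|A_1\|_4^4+\|A_2\|_4^4=4\operatorname{tr}(A_1^2A_2^2)+2\operatorname{tr}(A_1A_2A_1A_2)\le6\|A_1\|_4^2\|A_2\|_4^2.
$$
Hence $\|T\|_4^4\lesssim\|A_1\|_4^4\lesssim\|q\|_{op}^2\|q\|_F^2\to0$.

By (A.6), the fourth moments of the martingale differences sum to at most
$$
C\sum_t\Big(\sum_sq_{ts}^2\Big)^2\le C\|q\|_{op}^2\|q\|_F^2\to0.
$$
The martingale central limit theorem gives $U'qU-\operatorname{tr}q\to_dN(0,\Omega_\eta)$.

By (A.17), we may let $b_0\to\infty$. The limiting variance is
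$$
\Omega_0=\frac{\beta_2}{\beta_1^2}\cdot\frac{1+\gamma^2}{(1-\gamma)^3}=\frac{V(d_0)}{\beta_1}.
$$
If $mh^3\to0$, the $O(h)$ term in Step 2 is negligible, and (A.16) completes the proof. ∎

### A.10 Proof of Theorem 4.5

**Part (a).** Uniformly over $\Lambda_n^*$, we have $h\asymp r_n$ and $mh\asymp r_n^{-2}$. The result follows from Theorem 4.4.

**Part (b).** Take $\mu=0$, $\sigma=1$, $Y_0^*=0$, and i.i.d. standard normal errors. Let $x=|s-1/2|$ and $\eta=ar_n$ for a small constant $a>0$. Define
$$
\delta^{(0)}(s)=x^{k_0},\qquad\delta^{(1)}(s)=(x\vee r_n)^{-\eta}x^{k_0+\eta}.
$$
The factor $(x\vee r_n)^{-\eta}$ tends to one uniformly, and its Lipschitz constant is at most $2a$ for large $n$. Thus both specifications eventually belong to $\Lambda_n^*$. Their values of $d_0$ differ by $\eta/\{2k_0(k_0+\eta)\}$.

The two curves agree for $x\ge r_n$. For $0<x<r_n$, they differ by at most $\eta x^{k_0}\log(r_n/x)$. By (A.14) and (A.3), $\delta_t^{(0)}v_{t-1}\lesssim1$ under the first specification. The Kullback–Leibler divergence is therefore
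$$
\frac12\sum_t\big(\delta_t^{(0)}-\delta_t^{(1)}\big)^2v_{t-1}\lesssim\eta^2\,nr_n\sup_{0<x<r_n}x^{k_0}\log^2(r_n/x)\lesssim\eta^2nr_n^{k_0+1}=a^2.
$$
For small $a$, Pinsker's inequality bounds the total variation distance by $1/2$. Under at least one of the two specifications, any estimator then misses $d_0$ by at least half the difference above, with probability at least $1/4$. ∎
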